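# When Do Biased Datasets Calibrate One Another? Generic Identifiability of Species Abundances without Standardized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Opportunistic counts are usually corrected with a standardized survey, assuming that the observation bias is a species factor times a site factor. This assumption fails when the sampled habitats differ between sites. We study several count datasets that are all biased. Abundances are arbitrary positive numbers, and the multiplicative bias of each dataset is a known rational function of its own unknown parameters. This covers unrecorded habitats, logistic detection and partial coverage.

For almost all parameter values, we determine the exact dimension of the set of abundance tables compatible with the expected counts, up to species and site factors. If the bias models are invariant under relabeling of species and sites, the formula reduces to counting constraints. The table is then unique, up to these factors, once the constraints outnumber the unknowns and three datasets contribute to them. For $I$ species, $J$ sites and $H_k<\min(I,J)$ unrecorded habitats in dataset $k$, the threshold is $\sum_k(I-H_k)(J-H_k)=(I-1)(J-1)$.

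In the habitat model, known total efforts remove the site factor on large enough tables. For two datasets with fixed numbers of habitats, bounded abundances and bounded random bias parameters, we also bound the risk of maximum likelihood. When one dataset is abundant, this risk is at most of order $1/I+1/J$ times that of an unbiased survey as large as the smaller dataset.

## 1 Introduction

Many regions are now covered by several sources of species counts, such as recording platforms, atlas projects, acoustic sensors and professional surveys. In each source, a count reflects both the abundance of a species and the way it was looked for. The statistical problem is to separate the two.

Giraud et al. (2016) did so by combining an opportunistic dataset with a standardized one, and showed that the combination can be much more precise than the survey alone. Their analysis requires the bias of each dataset to be a species factor times a site factor. They also explained why this requirement is fragile. When visits are spread over $H$ unrecorded habitat types, the bias is a sum of $H$ such products. It reduces to a single product when habitats are sampled in the same proportions everywhere. They left the general case open, and noted that habitat-dependent detection affects surveys too.

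The remedies known to us bring in outside information. Fithian et al. (2015) use measured covariates and a spatial bias shared by all species. Coron et al. (2018) use known habitat areas and observer preferences that do not change between sites. Both rely on standardized data.

The purpose of this paper is to determine what can be learned when every dataset has an unknown species-by-site bias. We allow any bias model that is rational in its parameters, with separate parameters for each dataset. The identifiability results hold for almost all parameter values and every positive abundance table.

- Theorem 1 gives the exact dimension of the remaining ambiguity. Apart from species and site factors, a continuous ambiguity exists if and only if some log-linear submodel with integer design has more unknowns than constraints.
- Theorem 2 gives uniqueness when all these submodels have a surplus of constraints and three disjoint groups of datasets are each sensitive to all of them.
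- Theorem 3 shows that, for models invariant under relabeling of species and sites, only the total count matters. It yields the exact threshold for unrecorded habitats. With known total efforts, Corollary 1 gives the threshold for the relative abundances themselves.
- Theorems 4 and 5 concern two datasets with unrecorded habitats. The first gives conditions for uniqueness and shows that counting alone does not guarantee it. The second shows, for bounded random parameters, that a large gain in precision remains when both datasets are biased.

The proofs use the Gauss map of a subvariety of an algebraic torus. The closest mathematical result is the dimension formula of Draisma, Rau and Yuen (2020), which corresponds to Theorem 1 for two datasets with the same bias model. Appendix A describes this link and credits other related work. All proofs are in Appendix B.

## 2 Statistical modeling

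### 2.1 Count modeling

There are $I\ge2$ species, $J\ge2$ sites and $K\ge2$ datasets, indexed by $k=0,\dots,K-1$. The counts are independent, with

$$X_{ijk}\sim\mathrm{Poisson}(N_{ij}O_{ijk}).\tag{1}$$

The abundances $N_{ij}>0$ are unrestricted, and $O_k=(O_{ijk})_{ij}$ is the bias table of dataset $k$. The identifiability results use only the expected counts. Products and quotients of tables or vectors are entrywise.

If reporting rates and efforts are unknown, $N_{ij}$ cannot be distinguished from $a_ib_jN_{ij}$. We therefore first study the *interaction*

$$[N]=\Big(\frac{N_{ij}N_{11}}{N_{i1}N_{1j}}\Big)_{i,j\ge2},$$

which has $d=(I-1)(J-1)$ coordinates and determines $N$ up to such factors. Section 2.3.4 returns to the relative abundances $N_{ij}/N_{i1}$.

### 2.2 Main modeling assumption

**Assumption (R).** The table $O_k$ belongs to a known model $\mathcal O_k=\{O_k(\theta_k):\theta_k\in\Theta_k\}$, where $\Theta_k$ is a nonempty open subset of a Euclidean space. The entries of $O_k(\theta_k)$ are real rational functions, finite and positive on $\Theta_k$. The set $\mathcal O_k$ is stable under multiplication by positive species and site factors.

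We assume (R) throughout. "Almost every" refers to Lebesgue measure on $\theta=(\theta_k)_k$.

**Example 1 (unrecorded habitats).** Let $E_{jhk}>0$ be the effort spent by scheme $k$ in habitat $h$ of site $j$. Let $P_{ihk}>0$ be the rate at which an individual of species $i$ is reported per unit of that effort. Then

$$O_{ijk}=\sum_{h=1}^{H_k}P_{ihk}E_{jhk}.\tag{2}$$

This is the expression derived in Example 3 of Giraud et al. (2016), before they impose equal habitat proportions. All the $P_{ihk}$ and $E_{jhk}$ are unknown. We call $(P_{ihk})_h$ the *profile* of species $i$ in dataset $k$, and always take $H_k<\min(I,J)$. The index $h$ may also stand for a type of observer or equipment.

**Example 2 (logistic detection).** Additive species and site effects on the logit of detection give

$$O_{ijk}=P_{ik}E_{jk}\,\frac{u_{ik}v_{jk}}{1+u_{ik}v_{jk}},$$

which is rational in the exponentiated effects $u_{ik},v_{jk}$.

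**Example 3 (partial coverage).** If a dataset omits some species or sites, we let $O_{ijk}$ be a free parameter in each omitted cell. Such cells then carry no information.

Different datasets may follow different models. Sums and products of the models above also satisfy (R).

### 2.3 Identifiability issues

The interactions compatible with the expected counts form the set

$$\mathcal F=\big\{[N']:\ N'>0\ \text{ and }\ NO_k/N'\in\mathcal O_k\text{ for all }k\big\}.$$

We say that $\mathcal F$ *has dimension $f$* if it lies in a complex algebraic set of dimension $f$ and contains a real manifold of dimension $f$ through $[N]$. Dimension zero means that $\mathcal F$ is finite.

#### 2.3.1 Arbitrary bias models

Let $T_k\subset\mathbb R^d$ be the range of the Jacobian of $\theta_k\mapsto\log[O_k(\theta_k)]$. Call a subspace $S\subset\mathbb R^d$ *rational* if it is spanned by integer vectors. Such a subspace defines a log-linear submodel, in which $\log[N]$ varies only along $S$. Dataset $k$ puts

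$$c_k(S)=\dim S-\dim(S\cap T_k)$$

constraints on this submodel. This number is the same for almost every $\theta_k$, and $c_k(S)$ denotes that common value. We write $c_k=c_k(\mathbb R^d)$.

**Theorem 1 (dimension of the ambiguity).** *Under (R), for almost every $\theta$ and every $N>0$, the set $\mathcal F$ has dimension*

$$f=\max_{S\ \mathrm{rational}}\Big\{\dim S-\sum_kc_k(S)\Big\}.\tag{3}$$

*In particular, $\mathcal F$ is finite if and only if $\sum_kc_k(S)\ge\dim S$ for every rational $S$.*

The lower bound in (3) is linear algebra. The content of the theorem is that fixed integer designs account for every obstruction, although the spaces $T_k$ move with the parameters.

Say that dataset $k$ is *blind* to $S$ if $c_k(S)=0$. A sum of such subspaces has the same property, so there is a largest rational one, denoted by $S_k$.

**Theorem 2 (uniqueness).** *Assume (R) and the following two conditions.*

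1. *$\sum_kc_k(S)>\dim S$ for every nonzero rational subspace $S$.*
2. *There are three disjoint nonempty groups of datasets such that, within each group, the spaces $S_k$ have zero intersection.*

*Then $\mathcal F=\{[N]\}$ for almost every $\theta$ and every $N>0$.*

The competing explanations range over the whole of each model, including its degenerate points. No single dataset or group is required to identify any part of $[N]$ by itself.

#### 2.3.2 Exchangeable bias models

Call $\mathcal O_k$ *exchangeable* if it is stable under permutations of species and of sites. This concerns the model, not the true table. Examples 1 and 2 are exchangeable.

**Theorem 3 (counting is enough).** *Assume (R) and that all models are exchangeable. For almost every $\theta$ and every $N>0$:*

1. *if $\sum_kc_k<d$, then $\mathcal F$ has dimension $d-\sum_kc_k$;*
2. *if $\sum_kc_k\ge d$, then $\mathcal F$ is finite;*
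3. *if $\sum_kc_k>d$ and at least three of the $c_k$ are positive, then $\mathcal F=\{[N]\}$.*

*In the habitat model (2), $c_k=(I-H_k)(J-H_k)$.*

Thus three or more datasets with unrecorded habitats generically identify the interaction when

$$\sum_k(I-H_k)(J-H_k)>(I-1)(J-1).\tag{4}$$

They leave a continuum of solutions when the inequality is reversed.

Rationality cannot be replaced by smoothness. Take $K=2$, $I,J\ge3$ and $\log O_{ijk}=a_{ik}+b_{jk}+u_{ik}v_{jk}$. This model is exchangeable and has $c_k=(I-2)(J-2)$, as for two habitats. However, after row and column centering, $\log(O_0/O_1)$ is a matrix of rank two. It splits into two rank-one terms in a two-dimensional family of ways, however large the table is.

#### 2.3.3 Two datasets

**Theorem 4.** *Consider model (2) with $K=2$, and any $N>0$.*

*(a) Suppose there are $H_0+H_1+1$ species among which, for $k=0,1$, any $H_k$ have linearly independent profiles in dataset $k$. If $J\ge2H_0H_1$, then $\mathcal F=\{[N]\}$ for almost all efforts.*

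*(b) Suppose $H_0,H_1\ge2$, $I\ge H_0+H_1+1$ and*
$$\sum_k(I-H_k)(J-1-H_k)\ge(I-1)(J-2).$$
*Then $\mathcal F=\{[N]\}$ for almost all profiles and efforts.*

*(c) Suppose $H_0,H_1\ge2$ and $I=H_0+H_1$. For almost all profiles, there is a set of efforts of positive measure on which $\mathcal F$ has at least two points.*

Part (a) holds for fixed profiles, so it allows a species to have the same habitat preferences in both datasets. In (c), inequality (4) holds for large $J$. Hence "three" cannot be replaced by "two" in Theorem 3.

#### 2.3.4 Relative abundances

Once $[N]$ is known, the relative abundances of one species determine those of all the others. Even that reference species can be dispensed with. Say that a dataset *logs its effort* if the totals $E_{jk}=\sum_hE_{jhk}$ are known, for instance as numbers of hours. Their division among habitats remains unknown.

**Corollary 1.** *In model (2), the following hold for almost all profiles and efforts and every $N>0$.*

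*(a) Suppose $K\ge3$ and all datasets log their effort. All the ratios $N_{ij}/N_{i1}$ are identified if*
$$\sum_k(I+1-H_k)(J-H_k)>I(J-1).$$
*They are not all identified if the inequality is strictly reversed.*

*(b) Suppose $\mathcal F=\{[N]\}$, datasets 0 and 1 log their effort, and $J\ge H_0+H_1-1$. Then all the ratios $N_{ij}/N_{i1}$ are identified.*

## 3 Theoretical gain of combining two biased datasets

We now bound the cost of learning the biases on large tables. Fix $H_0,H_1\ge1$, a number $\kappa>1$, and two probability densities on the box $Q=[1/\kappa,\kappa]^{H_0+H_1}$. Draw the species vectors $(P_{ihk})_{h,k}$ from the first density and the site vectors $(E_{jhk})_{h,k}$ from the second, all independently. Given these, we observe independent counts

$$X_{ijk}\sim\mathrm{Poisson}(t_kN_{ij}O_{ijk}),\qquad k=0,1,$$

with $O_k$ as in (2). The known scales $0<t_0\le t_1$ give the order of the expected count per cell.

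Let $(\widehat N,\widehat O_0,\widehat O_1)$ maximize the likelihood over all $N\ge0$ and all species and site vectors in $Q$. In particular,

$$\widehat N_{ij}=\frac{X_{ij0}+X_{ij1}}{t_0\widehat O_{ij0}+t_1\widehat O_{ij1}}.\tag{5}$$

**Theorem 5 (risk bound).** *There are constants $C,c>0$, depending only on $H_0,H_1,\kappa$ and the two densities, with the following property. With probability at least $1-Ce^{-c\min(I,J)}$ over profiles and efforts, for every $N$ with entries in $[1/\kappa,\kappa]$,*

$$\mathbf E\,\inf_{a,b>0}\frac1{IJ}\sum_{i,j}\Big(\frac{a_ib_j\widehat N_{ij}}{N_{ij}}-1\Big)^2\le C\Big\{\frac1{t_1}+\frac1{t_0}\Big(\frac1I+\frac1J\Big)\Big\},\tag{6}$$

*where the expectation is over the counts. If both datasets log their effort and these totals are imposed in the maximization, then (6) holds with $b_j=1$ for all $j$. If $H_0=1$, it suffices to do this for dataset 0.*

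An unbiased survey of scale $t_0$, used cell by cell, has relative mean squared error of order $1/t_0$. The bound (6) is this error multiplied by a factor of order

$$t_0/t_1+1/I+1/J.$$

For separable biases, known detection ratios and $t_1\to\infty$, Giraud et al. (2016) obtained the factor $P_{i0}N_{ij}/\sum_lP_{l0}N_{lj}$, which is of order $1/I$ here. So when $J\ge I$ and $t_1\ge It_0$, unrecorded habitats in both datasets change this gain by at most a constant factor.

The abundances may depend on the efforts in any way. The smaller dataset may be empty in most cells.

## 4 Illustration

We evaluate the thresholds for a table of the size studied by Giraud et al. (2016), with $I=34$ and $J=63$, so that $d=2046$. Suppose that $K$ datasets cover the table, each with $H$ unrecorded habitats. Theorems 3 and 4(b) give the following exact values for generic parameters.

| Datasets $K$ | Largest $H$ for which $[N]$ is identified | Dimension of $\mathcal F$ with one more habitat |
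|---|---|---|
| 2 | 13 | 86 |
| 3 | 18 | 66 |
| 5 | 23 | 96 |
| 10 | 28 | 346 |

For comparison, Coron et al. (2018) described the same region with seven mapped habitat classes.

The effect already appears in small tables. With four species, four sites and two habitats, two datasets leave a curve of solutions, and three datasets leave a single one.

## 5 Discussion

### 5.1 Overview

Under (R), an unbiased reference is not needed to separate abundance from observation. Each dataset constrains the abundance table, and for exchangeable models these constraints generically add up without loss until only finitely many tables remain. The habitat model satisfies (R) because counts add over the habitats visited.

In that model, two features of a monitoring programme can therefore replace standardization for the purpose of identification. The schemes should sample habitats differently, and at least two of them should record their total effort.

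### 5.2 Limitations and extensions

Theorems 1 to 3 are generic statements about separately parametrized biases. A bias factor common to all datasets cannot be distinguished from abundance, and estimation may be poor near such a situation. Among models with shared parameters, we treat only shared species profiles, in Theorem 4(a).

The bias models, including the numbers $H_k$, are assumed known. We prove finiteness but not uniqueness when $\sum_kc_k=d$. For two datasets, Theorem 4(b) may require one more site than the count alone.

Theorem 5 concerns two datasets and bounded abundances, so it does not describe very rare species. Its constants are not explicit, and it requires a global maximizer of a nonconcave likelihood. We have not tested the method on field data.

## Appendix A. Link with Hadamard products and Gauss maps

For $K=2$, the dimension in Theorem 1 is determined by that of the entrywise, or Hadamard, product of two varieties. Friedenberg, Oneto and Williams (2017) formulated the expected dimension for products of low-rank matrices and checked small cases. Antolini, Montúfar and Oneto (2025) gave lower bounds for secant varieties of toric varieties. Bernstein (2022) treated two linear spaces.

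For two identical models, (3) is a reformulation of the formula of Draisma, Rau and Yuen (2020) for the dimension of an amoeba. Their proof also uses the countability of rational subspaces. For $K\ge3$, our problem concerns the common intersection of $K$ translated varieties, which differs from their Hadamard product.

The map $\gamma$ below is the Gauss map studied by Franecki and Kapranov (2000) and Huh (2013). Lemma 1 is the torus counterpart of a theorem of Weissauer (2011) for abelian varieties. We include a proof and do not claim the lemma as new.

The three groups in Theorem 2 recall conditions from factor analysis and latent class models (Anderson and Rubin, 1956; Allman, Matias and Rhodes, 2009). Lemma 2 and Theorem 4(c) are related to reconstruction from projections onto lines (Hartley and Schaffalitzky, 2009). The second solution in Theorem 4(c) is a form of the duality of Draisma and Rodriguez (2014).

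## Appendix B. Mathematical proofs

Varieties are complex, and "general" means in a dense Zariski-open set. We use generic smoothness, the theorem on fibre dimensions, and the fact that algebraic subgroups of a torus have rational Lie algebras.

Tangent vectors to a torus are written in logarithmic coordinates, so $\dot x$ denotes a variation of $\log x$. Orthogonality refers to the bilinear form $\langle\xi,u\rangle=\sum_a\xi_au_a$. Rational subspaces are identified with their complexifications.

### B.1 The Gauss map

**Lemma 1.** *Let $Z\subset(\mathbb C^*)^n$ be irreducible, and let*
$$\Lambda_Z=\{(z,\xi):z\text{ is a smooth point of }Z,\ \xi\perp T_zZ\}.$$
*The Zariski closure $\Gamma$ of the image of $\gamma:(z,\xi)\mapsto\xi$ is a rational linear subspace.*

**Proof.** The variety $\Lambda_Z$ is smooth and irreducible of dimension $n$, and $\Gamma$ is an irreducible cone. The form $\langle\xi,d\log z\rangle$ vanishes on $\Lambda_Z$. Its exterior derivative therefore vanishes too, so any two tangent vectors at a point satisfy

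$$\langle\dot\xi,\dot z'\rangle=\langle\dot\xi',\dot z\rangle.\tag{7}$$

Restrict to the dense open set on which $\gamma$ is a submersion into the smooth part of $\Gamma$. Put $V_\xi=(T_\xi\Gamma)^\perp$. By (7), $\dot\xi=0$ implies $\dot z\in V_\xi$. The fibre over $\xi$ has dimension $n-\dim\Gamma=\dim V_\xi$. Its tangent space is thus $V_\xi$ everywhere, and locally it is an open piece of a coset of $\exp V_\xi$.

The fibre is algebraic. By analytic continuation, the Zariski closure of the group $\exp V_\xi$ therefore has dimension $\dim V_\xi$. This closure is an algebraic subgroup with Lie algebra $V_\xi$, so $V_\xi$ is rational.

The map $(z,\xi)\mapsto V_\xi$ is continuous on a connected set and takes countably many values. It is thus equal to a constant $V$. Since $\Gamma$ is a cone, a general $\xi\in\Gamma$ belongs to $T_\xi\Gamma=V^\perp$. Hence $\Gamma\subset V^\perp$, and the dimensions agree. ∎

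### B.2 Proof of Theorem 1

**Reduction to a fibre dimension.** Let $G=(\mathbb C^*)^d$, and let $\mathcal X_k\subset G$ be the Zariski closure of $\{[O]:O\in\mathcal O_k\}$. It is irreducible by (R). Put $\mathcal X=\prod_k\mathcal X_k$.

Any property of a general point of $\mathcal X$ holds at $x=([O_k(\theta_k)])_k$ for almost every $\theta$. For almost every $\theta$, the space $T_{x_k}\mathcal X_k$ is the complexification of $T_k$, and we denote it by $T_k$ as well.

Define $\pi:\mathcal X\to G^{K-1}$ by $\pi(x)=(x_k/x_0)_{k\ge1}$. Let $Z$ be the closure of its image, and put $\varphi=\dim\mathcal X-\dim Z$. There is a dense open set $\mathcal X^\circ$ on which $x$ and $\pi(x)$ are smooth points, $d\pi$ maps onto $T_{\pi(x)}Z$, and the whole fibre over $\pi(x)$ has dimension $\varphi$. Computing the kernel of $d\pi$ gives $\varphi=\dim\bigcap_kT_k$.

If $[N']\in\mathcal F$ and $\nu=[N]/[N']$, then $\nu x=(\nu x_k)_k$ lies in the fibre through $x$. So $\mathcal F$ lies in an algebraic set of dimension $\varphi$.

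Conversely, near almost every $\theta$, the real maps $\theta\mapsto x$ and $\theta\mapsto\pi(x)$ have constant ranks $\dim\mathcal X$ and $\dim Z$. The constant rank theorem gives a real $\varphi$-dimensional manifold of points $\nu x$ that come from admissible parameters. Since the models are stable under species and site factors, each such point gives an element $[N]/\nu$ of $\mathcal F$. Thus $\mathcal F$ has dimension $\varphi$.

For every rational $S$, evaluation at a general point gives

$$\varphi\ge\dim\bigcap_k(S\cap T_k)\ge\dim S-\sum_kc_k(S).\tag{8}$$

It remains to find a subspace for which equality holds.

**The extremal subspace.** Identify covectors on $G^{K-1}$ with tuples $\xi=(\xi_k)_k\in(\mathbb C^d)^K$ whose sum is zero. The pull-back of $\Lambda_Z$ to $\mathcal X^\circ$ is

$$\Lambda=\Big\{(x,\xi):\ x\in\mathcal X^\circ,\ \sum_k\xi_k=0,\ \xi_k\perp T_k\text{ for all }k\Big\}.$$

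It is smooth and irreducible of dimension $(K-1)d+\varphi$. By Lemma 1, the closure of the image of $\gamma:(x,\xi)\mapsto\xi$ is a rational subspace $\Gamma$. Let $\Gamma_k\subset\mathbb C^d$ be its $k$-th projection, and define the rational subspace

$$S_*=\bigcap_k\Gamma_k^\perp.$$

Work at a general point of $\Lambda$, where $d\gamma$ maps onto $\Gamma$. For each $k$ separately, the form $\langle\xi_k,d\log x_k\rangle$ vanishes on $\Lambda$. As in (7),

$$\langle\dot\xi_k,\dot x_k'\rangle=\langle\dot\xi_k',\dot x_k\rangle.$$

A tangent vector with $\dot\xi=0$ therefore has $\dot x_k\in\Gamma_k^\perp\cap T_k$ for every $k$. Counting the dimension of $\ker d\gamma$, we get

$$(K-1)d+\varphi-\dim\Gamma\le\sum_k\big\{d-\dim\Gamma_k-c_k(\Gamma_k^\perp)\big\}.\tag{9}$$

Moreover, $\Gamma$ lies in the kernel of the sum map $\bigoplus_k\Gamma_k\to\mathbb C^d$, whose image is $S_*^\perp$. Hence

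$$\dim\Gamma\le\sum_k\dim\Gamma_k-d+\dim S_*.\tag{10}$$

The function $c_k(S)=\dim(S+T_k)-\dim T_k$ is increasing in $S$. Adding (9) and (10), and then using $S_*\subset\Gamma_k^\perp$ and (8), we obtain

$$\varphi\le\dim S_*-\sum_kc_k(\Gamma_k^\perp)\le\dim S_*-\sum_kc_k(S_*)\le\varphi.\tag{11}$$

So $S_*$ attains the maximum in (3), and $f=\varphi$. All the inequalities in (9) to (11) are equalities. ∎

### B.3 Proof of Theorem 2

Condition 1 and (11) give $S_*=0$ and $\varphi=0$. This is our only use of condition 1.

Equality in (11) now gives $c_k(\Gamma_k^\perp)=0$, that is, $\Gamma_k^\perp\subset S_k$. By condition 2, each of the three groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$ satisfies

$$\sum_{k\in\mathcal G_a}\Gamma_k=\mathbb C^d.\tag{12}$$

Equality in (10) gives $\Gamma=\{\xi\in\bigoplus_k\Gamma_k:\sum_k\xi_k=0\}$.

It follows that every $\eta\in\Gamma$ is the sum of an element of $\Gamma$ vanishing on $\mathcal G_2$ and an element of $\Gamma$ vanishing on $\mathcal G_1$. Indeed, let $\eta'$ agree with $\eta$ on $\mathcal G_1$ and vanish outside $\mathcal G_1\cup\mathcal G_3$. By (12), its components on $\mathcal G_3$ can be chosen so that $\eta'\in\Gamma$. Then $\eta=\eta'+(\eta-\eta')$ is the required decomposition.

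Since $\varphi=0$, there is a dense open set $Z^\circ\subset Z$ over which $\pi$ is a finite unramified covering and whose whole preimage lies in $\mathcal X^\circ$. Take two points $x$ and $\nu_0x$ over the same point of $Z^\circ$. On a small connected neighborhood $\mathcal U$ of $x$, the covering provides a holomorphic map $\nu:\mathcal U\to G$ with $\nu(x)=\nu_0$ and $\nu(y)y\in\mathcal X^\circ$.

Let $(y,\xi)\in\Lambda$ with $y\in\mathcal U$. Then $\xi$ is conormal to $Z$ at $\pi(y)=\pi(\nu(y)y)$, so $(\nu(y)y,\xi)\in\Lambda$ as well. Subtracting the two conormal conditions shows that $\langle\xi_k,d\log\nu\rangle$ vanishes on $\Lambda|_{\mathcal U}$ for every $k$. Differentiation gives

$$\langle\dot\xi_k,\dot\nu'\rangle=\langle\dot\xi_k',\dot\nu\rangle.\tag{13}$$

Consider a point at which $d\gamma$ maps onto $\Gamma$. If a tangent vector has $\dot\xi_k=0$ for all $k$ in one group, then (12) and (13) force $\dot\nu=0$. By the decomposition above, every tangent vector is a sum of two such vectors. Thus $d\nu=0$ on a dense set, and $\nu=\nu_0$ on $\mathcal U$.

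As $\mathcal U$ is Zariski dense in $\mathcal X$, the element $\nu_0$ belongs to the algebraic group

$$G_0=\{g\in G:g\mathcal X_k=\mathcal X_k\text{ for all }k\}.$$

The Lie algebra of $G_0$ is rational and lies in every $T_k$. It therefore lies in every $S_k$, and is zero. Hence $G_0$ is finite. If $\nu_0=[N]/[N']$ comes from an element of $\mathcal F$, it is positive and of finite order, so $\nu_0=1$. ∎

### B.4 Proofs of Theorem 3 and Corollary 1

**Theorem 3.** The group $G$ is the quotient of the torus of $I\times J$ tables by species and site factors. Permutations of species and of sites act on it by automorphisms. The induced representation on its Lie algebra is

$$(\mathbb C^I/\mathbb C\mathbf 1)\otimes(\mathbb C^J/\mathbb C\mathbf 1).$$

It is irreducible, being the outer tensor product of the standard representations of two symmetric groups.

These automorphisms preserve each $\mathcal X_k$. They therefore preserve $Z$, the space $\Gamma$ under the dual action, and $S_*$. So $S_*$ is either $0$ or $\mathbb C^d$, and $f=\max(0,d-\sum_kc_k)$. This proves parts 1 and 2.

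If $\sum_kc_k>d$, then (11) forces $S_*=0$. Each $S_k$ is also invariant, so $S_k=0$ whenever $c_k>0$. Section B.3 applies with three groups of one dataset each, and proves part 3.

Finally, model (2) is Zariski dense in the matrices of rank at most $H_k$. These have codimension $(I-H_k)(J-H_k)$. Taking the quotient by species and site factors preserves the codimension. ∎

**Corollary 1(a).** Add a fictitious species $0$ with $N_{0j}=1$ and $P_{0hk}=1$. Its expected counts are the logged efforts. With this species as the reference row, the interaction of the enlarged table is $(N_{ij}/N_{i1})$.

Any parameters of the enlarged model can be normalized to satisfy these two constraints. One rescales the sites, and then replaces $(P_{ihk},E_{jhk})$ by $(P_{ihk}/P_{0hk},E_{jhk}P_{0hk})$. The second operation leaves $O_k$ unchanged. By Fubini's theorem, the almost-everywhere conclusions of Theorem 3 therefore hold on the slice $P_{0hk}=1$. Apply that theorem with $I+1$ species. ∎

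**Corollary 1(b).** Any competing table has the form $N'_{ij}=a_ib_jN_{ij}$, with biases $O'_{ijk}=O_{ijk}/(a_ib_j)$. Generically $O'_k$ has rank $H_k$, so its row space contains the vector $(E_{jk})_j$ of total efforts. For $k=0,1$, this means that

$$b\in\mathrm{span}\{(E_{jhk}/E_{jk})_j:\ h\le H_k\}.$$

Modulo constants, these are two generic subspaces of dimensions $H_0-1$ and $H_1-1$ in a space of dimension $J-1$. Their intersection is zero, so $b$ is constant. ∎

### B.5 Proof of Theorem 4

Write $r=H_0$, $s=H_1$ and

$$A_{ij}=O_{ij0}=\langle\alpha_i,y_j\rangle,\qquad B_{ij}=O_{ij1}=\langle\beta_i,w_j\rangle.$$

A competing explanation gives positive tables $A',B'$ of ranks at most $r,s$ with $A'/B'=A/B$. It has the true interaction exactly when $A'/A$ has rank one.

For subspaces $U,V\subset\mathbb C^m$, let $U/V$ be the set of quotients $u/v$ of vectors $u\in U$ and $v\in V$ without zero entries. Call $U$ *uniform* if all maximal minors $p_L(U)$ of a basis matrix are nonzero.

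**Lemma 2.** *Let $U,V\subset\mathbb C^m$ be uniform, of dimensions $r,s$, with $m\ge r+s$.*

*(i) At a general $(u,v)$, the differential of $(u,v)\mapsto u/v$ is surjective onto any $r+s-1$ coordinates. The only solutions of $\tilde uv=u\tilde v$ in $U\times V$ are then the multiples of $(u,v)$.*

*(ii) Let $m\ge r+s+1$, and let $U',V'$ have dimensions $r,s$. If $u/v\in U'/V'$ for a Zariski-dense set of $(u,v)\in U\times V$, then $(U',V')=(gU,gV)$ for some $g\in(\mathbb C^*)^m$.*

**Proof of (i).** The differential is $(\tilde u,\tilde v)\mapsto(\tilde uv-u\tilde v)/v^2$. It suffices to find one pair $(u,v)$ for which the numerator, restricted to the given coordinates, has a one-dimensional kernel.

Split these coordinates into sets $L,M,\{l\}$ of sizes $r-1,s-1,1$. Choose nonzero vectors $u$ vanishing on $L$ and $v$ vanishing on $M$. By uniformity, they are unique up to scale and have no other zeros. A kernel element has $\tilde u=0$ on $L$ and $\tilde v=0$ on $M$, so it equals $(au,bv)$. Coordinate $l$ gives $a=b$.

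**Proof of (ii).** For a set $\Omega$ of $r+s$ coordinates, use basis matrices to define

$$D_\Omega(R)=\det\big[\,U_\Omega\mid\mathrm{diag}(R)V_\Omega\,\big]=\sum_{M\subset\Omega,\ |M|=s}\pm\,p_{\Omega\setminus M}(U)\,p_M(V)\prod_{l\in M}R_l.$$

Define $D'_\Omega$ in the same way from $U',V'$. Both polynomials vanish on $U/V$.

By (i), the closure of the projection of $U/V$ to $\Omega$ is an irreducible hypersurface whose equation involves every variable. This equation divides both polynomials, which have degree at most one in each variable. Hence $D'_\Omega=\lambda_\Omega D_\Omega$ for a constant $\lambda_\Omega$.

We check that $\lambda_\Omega\ne0$. The projection of $U'/V'$ to any $r+s-1$ coordinates is dense. At $R=u'/v'$, with $(u',v')$ general, any $r+s-1$ rows of the singular matrix defining $D'_\Omega$ are therefore independent. Its left kernel is spanned by a vector $\zeta$ without zero entries, and its right kernel corresponds to $(u',-v')$. By the adjugate formula, $\partial D'_\Omega/\partial R_l$ is a nonzero multiple of $\zeta_lv'_l$. Thus $D'_\Omega\neq0$.

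Put $\rho(L)=p_L(U')/p_L(U)$ and $\sigma(M)=p_M(V')/p_M(V)$. We have shown that $\rho(L)\sigma(M)=\lambda_{L\cup M}\ne0$ for disjoint sets of sizes $r,s$. Now fix $i\ne l$, and let $L,M$ be disjoint sets of sizes $r-1,s-1$ that avoid $i,l$. Then

$$\frac{\rho(L\cup i)}{\rho(L\cup l)}=\frac{\sigma(M\cup i)}{\sigma(M\cup l)}.$$

Two choices of $L$ that differ by one exchange admit a common $M$, because $m-2-r\ge s-1$. The ratio is thus a number $g_{il}$ independent of $L$ and $M$.

Choosing $L$ to avoid three given indices shows that $g_{il}g_{ln}=g_{in}$. So $g_{il}=g_i/g_l$ for some $g$. On sets of size $r$, the ratio $\rho(L)/\prod_{i\in L}g_i$ is then invariant under exchanges, hence constant. The same holds for $\sigma$. Since maximal minors determine a subspace, $U'=gU$ and $V'=gV$. ∎

Call a pair $(U',V')$ *bad* if it is not of the form $(gU,gV)$.

**Theorem 4(a).** First restrict to the $m=r+s+1$ given species. Their profile matrices have uniform column spaces $U,V$. Each pair of columns $(u_j,v_j)$ of $(A,B)$ ranges over an open subset of the real points of $U\times V$.

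Fix $(u_1,v_1)$, and rescale the rows of a competitor so that its first columns are also $u_1,v_1$. Its columns lie in real subspaces $U'\ni u_1$ and $V'\ni v_1$ of dimensions $r,s$. Such pairs form a family of dimension

$$(r-1)(m-r)+(s-1)(m-s)=2rs-2.$$

By Lemma 2(ii), a bad pair restricts each further column pair to a semialgebraic set of positive codimension. The choices of columns $2,\dots,J$ compatible with some bad pair thus have dimension at most

$$2rs-2+(J-1)(r+s-1)<(J-1)(r+s).$$

For almost all efforts, it follows that $(U',V')=(gU,gV)$. Lemma 2(i), applied to each column, shows that $A'/A$ has rank one on the $m$ species. After rescaling, $(A',B')=(A,B)$ on these rows.

These rows have ranks $r$ and $s$, so they span the row spaces of $A'$ and $B'$. Any other species $i$ therefore has competing profiles $\alpha',\beta'$ with respect to the true efforts. The bilinear form $\alpha'\otimes\beta_i-\alpha_i\otimes\beta'$ vanishes at every $(y_j,w_j)$. Forms of this type make up a space of dimension $r+s-1\le J$, so for almost all efforts only the zero form does so. Hence $(\alpha',\beta')$ is proportional to $(\alpha_i,\beta_i)$, and $A'/A$ has rank one. ∎

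**Theorem 4(b).** On the first $J-1$ sites, Theorem 3 gives $\varphi=0$. A general fibre of $\pi$ is then finite. It also avoids the proper closed subset of $\mathcal X$ where one of the two ranks drops.

So these sites leave finitely many pairs $(U',V')$ of column spaces, up to common row factors. Their dimensions are exactly $r,s$, so the last columns of a competitor must lie in them. By Lemma 2(ii), with $m=I$, almost every last site excludes all the bad pairs. Lemma 2(i) finishes the proof. ∎

**Theorem 4(c).** Here $m=I=r+s$. By Lemma 2(i), for general $(u,v)$ the space $u^{-1}U+v^{-1}V$ is a hyperplane whose normal $\zeta$ has no zero entries. Normalize $\zeta_1=1$ and put $\nu=\zeta/(uv)$, a rational function of $(u,v)$. Then

$$\nu u\in V^\perp,\qquad\nu v\in U^\perp,$$

and these two spaces have dimensions $r$ and $s$.

Take all columns $(u_j,v_j)$ close to one general admissible pair. The signs of $\nu_j=\nu(u_j,v_j)$ then do not depend on $j$. The vectors $|\nu_j|u_j$ lie in a fixed space of dimension $r$, close to a fixed positive vector. They are therefore positive combinations of $r$ positive vectors. The same holds for $|\nu_j|v_j$, with $s$ in place of $r$. This gives a competitor in model (2).

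The direction of $\nu(u,v)$ is not constant. Indeed, $\langle\nu,uv\rangle=\langle\zeta,\mathbf 1\rangle=0$, whereas for almost all profiles the products $uv$ span $\mathbb R^I$, because $rs\ge r+s$. For almost all columns in the chosen neighborhood, the table $(|\nu_j|)_j$ thus has rank at least two. ∎

### B.6 Proof of Theorem 5

We keep the notation of Section B.5 and write $\|\cdot\|$ for the Frobenius norm. For tables $(A',B')$ generated by parameters in $Q$, put

$$g=\log(A'/A),\qquad\Delta=\log(A'/B')-\log(A/B).$$

Both have uniformly bounded entries. Let $\Pi$ be the orthogonal projection onto tables of the form $a_i+b_j$. When both total efforts are imposed, let $\Pi$ instead project onto tables of the form $a_i$.

**Lemma 3.** *With probability at least $1-Ce^{-c\min(I,J)}$ over profiles and efforts, every admissible $(A',B')$ satisfies*

$$\|g-\Pi g\|\le C\|\Delta\|.\tag{14}$$

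**Proof.** *Step 1: a small stable table.* Let $n=2rs+1$. By Theorems 1 and 4(a), we can choose $n$ species vectors and $n$ site vectors in the supports of the two laws with the following properties:

- the resulting table has $\mathcal F=\{[N]\}$;
- its point $x^*$ lies in $\mathcal X^\circ$, where $d\pi$ is injective;
- the tensors $\alpha_i\otimes\beta_i$ span $\mathbb R^{rs}$, and so do the tensors $y_j\otimes w_j$.

The points of $\mathcal X$ generated by parameters in $Q$ form a compact set $\mathcal K$. Near $x^*$, the map $\pi$ has a Lipschitz inverse. On the rest of $\mathcal K$, it stays away from $\pi(x^*)$. Hence

$$|x'-x|\le C|\pi(x')-\pi(x)|\tag{15}$$

for all $x'\in\mathcal K$ and all $x\in\mathcal K$ close enough to $x^*$.

Choose neighborhoods of the $2n$ vectors on which (15) and the two spanning properties hold uniformly. By Hoeffding's inequality, with the stated probability each species neighborhood contains at least $cI$ species, and each site neighborhood contains at least $cJ$ sites. A choice of one index from each neighborhood will be called a *core*.

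*Step 2: adding rows and columns.* Add to a core any two species $i,i'$ and any two sites $j,j'$, with repetitions allowed. Let $\varepsilon$ be the maximum of $|\Delta|$ on the enlarged table. We claim that

$$|g_{ij}-g_{i'j}-g_{ij'}+g_{i'j'}|\le C\varepsilon.\tag{16}$$

Since $g$ is bounded, we may assume that $\varepsilon$ is small. Common row and column rescalings of $A',B'$ change neither side. By (15), we may thus arrange that $(A',B')=(A,B)+O(\varepsilon)$ on the core, using factors bounded away from zero and infinity.

The cores of $A$ and $B$ have ranks $r$ and $s$, with nonzero singular values bounded below. The cores of $A'$ and $B'$ therefore have the same ranks, and their row spaces are within $O(\varepsilon)$ of the true ones. On the core sites $l$, it follows that

$$A'_{il}=\langle\alpha',y_l\rangle+O(\varepsilon),\qquad B'_{il}=\langle\beta',w_l\rangle+O(\varepsilon)$$

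for some bounded vectors $\alpha',\beta'$.

We have $A'_{il}B_{il}-A_{il}B'_{il}=O(\varepsilon)$. The spanning property gives $\alpha'\otimes\beta_i-\alpha_i\otimes\beta'=O(\varepsilon)$. Hence $(\alpha',\beta')=a(\alpha_i,\beta_i)+O(\varepsilon)$, where $a$ is bounded away from zero and infinity because the entries of $A'$ are. Divide row $i$ by $a$, and treat $i',j,j'$ in the same way.

Now $A'=A+O(\varepsilon)$ everywhere except possibly in the four corner cells. In a matrix of rank $r$, each corner entry is a rational function of the non-corner entries. Its denominator can be taken to be an $r\times r$ core minor bounded away from zero. So the estimate also holds in the corner, which proves (16).

*Step 3: averaging.* Square (16), and bound $\varepsilon^2$ by the sum of $\Delta^2$ over the enlarged table. Average over all cores and all $i,i',j,j'$. The left side becomes $4\|g-\Pi g\|^2/(IJ)$. The position of each cell on the right has density at most $c^{-2}$ with respect to the uniform law. The right side is thus at most $C\|\Delta\|^2/(IJ)$.

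When both total efforts are imposed, take for $i'$ the fictitious species whose profile entries all equal one. On its row, $g=\Delta=0$. Averaging over $i,j,j'$ gives $2\|g-\Pi g\|^2/(IJ)$ on the left, with the second definition of $\Pi$. ∎

We now work on the event of Lemma 3. Put $\widetilde A=A'e^{-\Pi g}$ and $\widetilde B=B'e^{-\Pi g}$. These tables have ranks at most $r,s$, and their entries are bounded away from zero and infinity. By (14),

$$\|\widetilde A-A\|+\|\widetilde B-B\|\le C\|\Delta\|.\tag{17}$$

**Entropy.** Let $\mathcal D_\delta$ be the set of admissible $\Delta$ with $\|\Delta\|\le\delta$. The $I\times J$ matrices of rank at most $q$ and unit norm have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(I+J+1)q}$ (Candès and Plan, 2011, Lemma 3.1).

The table $\Delta$ is a Lipschitz function of $(\widetilde A-A,\widetilde B-B)$, whose ranks are at most $2r,2s$. By (17), the logarithm of the $\varepsilon$-covering number of $\mathcal D_\delta$ in $\|\cdot\|$ is at most $C(I+J)\log(C\delta/\varepsilon)$. In the supremum norm it is at most $C(I+J)\log(C/\varepsilon)$, as one sees by placing a grid on the parameters.

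**The profile likelihood.** Put $\tau=t_0/t_1\le1$ and $\psi=\log(A/B)+\Delta$. After maximization over $N$, the estimate $\widehat\Delta$ minimizes

$$\mathcal L(\Delta)=\sum_{i,j}\Big\{X_{ij0}\log\big(1+\tau^{-1}e^{-\psi_{ij}}\big)+X_{ij1}\log\big(1+\tau e^{\psi_{ij}}\big)\Big\}.$$

The expectation of each summand has derivative zero at $\Delta_{ij}=0$. Its second derivative is at least $ct_0$ on the bounded range of $\psi_{ij}$. Therefore

$$\mathbf E\mathcal L(\Delta)-\mathbf E\mathcal L(0)\ge ct_0\|\Delta\|^2.\tag{18}$$

The coefficients of $X_{ij0}$ and $X_{ij1}$ are Lipschitz in $\psi_{ij}$, with constants $1$ and $C\tau$. Let $W=\mathcal L-\mathbf E\mathcal L$. Since $t_1\tau^2\le t_0$, Bernstein's inequality for Poisson sums gives

$$\mathbf P\big(|W(\Delta)-W(\Delta')|>\sqrt u\,d_2(\Delta,\Delta')+u\,d_1(\Delta,\Delta')\big)\le2e^{-u},$$

where $d_2=C\sqrt{t_0}\,\|\cdot\|$ and $d_1=C\|\cdot\|_\infty$.

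For a process with such increments, we use the chaining bound of Dirksen (2015, Theorem 3.5) in its entropy form. For $u\ge1$, with probability at least $1-e^{-u}$, the largest increment from a fixed point is at most

$$C\sum_{a=1,2}\Big\{\int_0^\infty\big(\log\mathcal N(\varepsilon,d_a)\big)^{1/a}\,d\varepsilon+u^{1/a}\,\mathrm{diam}(d_a)\Big\}.$$

Here $\mathcal N$ and $\mathrm{diam}$ are the covering number and diameter of the index set. With the entropy bounds above, this gives

$$\sup_{\mathcal D_\delta}|W(\Delta)-W(0)|\le C\big\{\delta\sqrt{t_0(I+J+u)}+I+J+u\big\}.$$

If $\delta/2<\|\widehat\Delta\|\le\delta$, then (18) and $\mathcal L(\widehat\Delta)\le\mathcal L(0)$ force this supremum to be at least $ct_0\delta^2/4$. Take $u=c't_0\delta^2$ with $c'$ small. Whenever $t_0\delta^2\ge C'(I+J)$, with $C'$ large, the event has probability at most $e^{-c't_0\delta^2}$. Summing over dyadic values of $\delta$ gives

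$$\mathbf E\|\widehat\Delta\|^2\le C(I+J)/t_0.\tag{19}$$

**The abundances.** Evaluate $g,\widetilde A,\widetilde B$ at the estimate. Put

$$Y_{ij}=\frac{X_{ij0}+X_{ij1}}{N_{ij}(t_0A_{ij}+t_1B_{ij})},\qquad \omega=\frac{t_0A+t_1B}{t_0\widetilde A+t_1\widetilde B}.$$

By (5), $e^{\Pi g}\widehat N/N=\omega Y$. The entries of $\omega$ are bounded, and (17) gives $\|\omega-1\|\le C\|\widehat\Delta\|$. Also $\mathbf E(Y_{ij}-1)^2\le C/t_1$. Using (19), we conclude that

$$\mathbf E\|\omega Y-1\|^2\le C\,\mathbf E\|Y-1\|^2+2\,\mathbf E\|\omega-1\|^2\le C\Big\{\frac{IJ}{t_1}+\frac{I+J}{t_0}\Big\}.$$

The factor $e^{\Pi g}$ has the form $a_ib_j$, which proves (6). It has the form $a_i$ when both total efforts are imposed. If $H_0=1$ and the effort of dataset 0 is imposed, then $g_{ij}$ itself depends only on $i$, and the same conclusion holds. ∎
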